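# Steepest Descent to Counterfactual Distributions Is Globally Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract**

A counterfactual distribution is a distribution of inputs that minimizes the performance gap of a fixed classifier between two groups. Wang, Ustun and Calmon showed that the negative influence function is the best infinitesimal move towards such a distribution, and left the convergence of the resulting algorithm open. We prove a global version of their result for calibration error, statistical parity, and the false discovery, false negative and false positive rates. Every point of the descent path exactly minimizes discrimination for its cost, which is relative entropy divided by the probability of the event on which the metric conditions. With steps of effective size at most $\eta$, the algorithm converges and every iterate is optimal up to a factor $1+\eta/2+O(\eta^2)$. This factor does not depend on the input space, the population or the number of iterations, and the coefficient $1/2$ is best possible. We also prove convergence and optimality when several criteria are imposed together, as in equalized odds.

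## 1. Introduction

A classifier exhibits *disparate impact* if it serves one protected group worse than another. When the classifier cannot be retrained, an auditor can still ask how the inputs of the disadvantaged group would have to change for the gap to close. Wang, Ustun and Calmon (2018), henceforth WUC, call an answer a *counterfactual distribution*.

Their central result, Proposition 3, states that the negative influence function is the direction of steepest descent of a discrimination metric. Their Algorithm 1 reweights the population repeatedly in this direction. Because the result concerns one infinitesimal step, two questions remain, both there and in the conference version (Wang et al., 2019):

- Does the algorithm reach a counterfactual distribution? The error-rate metrics are not convex, and WUC list the absence of a convergence guarantee as a limitation.
- Which counterfactual distribution does it reach? There are usually infinitely many, and locally best moves can add up to a needlessly large change.

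In this paper, we answer both questions. Our contributions are as follows.

1. We prove that the descent path is exactly optimal at every distance from its starting point (Theorem 1). For the metrics we treat, the proposition of WUC is the limiting case of distance zero. The measure of distance is essentially forced (Proposition 1).

2. We prove a multiplicative optimality guarantee for the update with finite steps, together with a lower bound that matches it to first order. If a logarithmic additive term is allowed, we determine the best factor exactly (Theorem 2). Convergence with a constant step size follows (Corollary 1).

3. We prove that descent on several criteria converges whenever they can be met together, and we identify the optimization problem that its limit solves (Theorem 3).

The closest earlier result is the central path property of Alvarez et al. (2004), which covers linear objectives in continuous time. Section 5 compares our results with it and with later work.

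## 2. Framework

### Preliminaries

Let $h:\mathcal X\to[0,1]$ be a fixed classifier on a finite input space. Let $P=P_{X|S=0}$ be the input distribution of the minority group, and let $y(x)=P_{Y|X,S=0}(1|x)$. Reweighting cannot create new inputs, so we take $\mathcal X$ to be the support of $P$.

We write $Q[f]=\sum_xQ(x)f(x)$, and $D(\cdot\|\cdot)$ for relative entropy in nats. A distribution is *positive* if it has full support.

### Discrimination Metrics

**Definition 1.** A *ratio metric* has the form

$$\mathsf M(Q)=r(Q)-\rho,\qquad r(Q)=\frac{Q[bg]}{Q[b]},$$

where $b,g:\mathcal X\to[0,1]$, $P[b]>0$, and $\rho\in[0,1]$ is the rate of the majority group. Its domain is $\mathcal P_b=\{Q:Q[b]>0\}$.

| Metric | $b$ | $g$ |
|---|---|---|
| Calibration error (CAL) | $1$ | $\lvert y-h\rvert$ |
| Statistical parity | $1$ | $1-h$ |
| False discovery rate (FDR) | $h$ | $1-y$ |
| False negative rate (FNR) | $y$ | $1-h$ |
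| False positive rate (FPR) | $1-y$ | $h$ |

*Table 1: Common fairness criteria as ratio metrics.*

For a single metric we assume $\mathsf M(P)>0$. A negative gap is handled by replacing $(g,\rho)$ with $(1-g,1-\rho)$. The influence function at $Q$ is

$$\psi_Q(x)=\frac{d}{d\epsilon}\mathsf M\big((1-\epsilon)Q+\epsilon\delta_x\big)\Big|_{\epsilon=0}=\frac{b(x)\,(g(x)-r(Q))}{Q[b]}.$$

### Counterfactual Distributions

A *counterfactual distribution* is a minimizer of $|\mathsf M|$ on $\mathcal P_b$. Equivalently, it satisfies $r(Q)=\max\{\rho,g_{\min}\}$, where $g_{\min}=\min\{g(x):b(x)>0\}$.

Proposition 3 of WUC considers perturbations $P(1+\epsilon f)$ with $P[f]=0$ and $P[f^2]=1$. It shows that the derivative of $\mathsf M$ at $\epsilon=0$ is smallest when $f$ is a positive multiple of $-\psi_P$. One might therefore expect descent to find the counterfactual distribution nearest to $P$ in $\chi^2$-divergence or relative entropy. This can fail by an unbounded factor.

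**Example 1.** Consider FDR with $b=(0,1,1)$, $g=(0,1,0)$, $\rho=\frac12$ and $P=(\frac12,\frac12-p,p)$, where $0<p<\frac14$. The influence function always vanishes at the first point. Hence the only counterfactual distribution that descent can reach is $(\frac12,\frac14,\frac14)$, and both of its divergences from $P$ tend to infinity as $p\to0$. However, $(1-2p,p,p)$ is also counterfactual, and its density with respect to $P$ is at most $2$.

The competitor in this example closes the gap by almost eliminating positive predictions. The following cost charges for shrinking the event on which the metric conditions.

**Definition 2.** The *cost* of $Q\in\mathcal P_b$ is

$$C(Q)=\frac{D(Q\|P)}{Q[b]}.$$

We write $C^*$ for its infimum over counterfactual distributions.

For FNR, this is relative entropy per individual with a positive outcome. For FNR and FPR, it does not depend on the classifier.

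## 3. Methodology

We first treat infinitesimal steps, then finite steps, and then several metrics at once. All proofs are in Appendix B.

### The Descent Path

The *descent path* is the solution of

$$\partial_tQ_t=-Q_t[b]\,\psi_{Q_t}\,Q_t,\qquad Q_0=P.\tag{1}$$

The positive scalar $Q_t[b]$ only sets the speed along the path.

**Theorem 1.** *For every ratio metric, (1) has a unique solution for all $t\ge0$. It is*

$$Q_t=P\exp\big(b\,(s_t-tg)\big),\tag{2}$$

*where $s_t$ is the unique number that makes the total mass one. For every $R\in\mathcal P_b$,*

$$C(R)+t\,\mathsf M(R)=C(Q_t)+t\,\mathsf M(Q_t)+\frac{D(R\|Q_t)}{R[b]}.\tag{3}$$

*In particular, for $t>0$:*

- *$Q_t$ is the unique minimizer of $\mathsf M$ on $\{C\le C(Q_t)\}$;*
- *$Q_t$ is the unique minimizer of $C$ on $\{\mathsf M\le\mathsf M(Q_t)\}$.*

*Exactly one counterfactual distribution has cost $C^*$. The path reaches it in finite time if $\rho>g_{\min}$, and converges to it otherwise.*

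To recover the local result, note that a unit-variance perturbation $P(1+\epsilon f)$ has cost $\epsilon^2/(2P[b])+O(\epsilon^3)$, and that $Q_t=P(1-tP[b]\psi_P+O(t^2))$. Comparing the two at equal cost and letting $t\to0$ gives Proposition 3 of WUC for ratio metrics.

No essentially different cost has the same property for every $g$.

**Proposition 1.** *Fix $P$ and a strictly positive $b$. Let $\widetilde C$ be a differentiable function on the positive distributions. Suppose that, for every $g$ and $t>0$, $Q_t$ minimizes $\widetilde C$ among positive $R$ with $r(R)=r(Q_t)$. Then $\widetilde C$ is constant along every differentiable curve of positive distributions on which $C$ is constant.*

### Finite Step Sizes

The update in Algorithm 1 of WUC, carried out by exact reweighting, is

$$Q^{(j+1)}=Q^{(j)}\big(1-\epsilon_j\psi_{Q^{(j)}}\big),\qquad Q^{(0)}=P.\tag{4}$$

We call $\eta_j=\epsilon_j/Q^{(j)}[b]$ the *effective step size*, and set $t_k=\sum_{j<k}\eta_j$. The iterates generally leave the path (2), and the error in their log-density can grow with $k$. Their loss of optimality is nevertheless bounded by a fixed factor.

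**Theorem 2.** *Suppose $0<\eta_j\le\eta<1$ for all $j$. Then the iterates (4) are positive distributions and $\mathsf M(Q^{(j)})$ is nonincreasing. For $k\ge1$ and $R\in\mathcal P_b$ with $\mathsf M(R)\le\mathsf M(Q^{(k)})$, let*

$$L_k(R)=C(Q^{(k)})+t_k\big(\mathsf M(Q^{(k)})-\mathsf M(R)\big).$$

*(a) For every $\eta<1$,*

$$L_k(R)\le\frac{\eta}{\log(1+\eta)}\left(C(R)+\frac{\log(1+t_k)}{R[b]}\right).$$

*(b) If $\eta\le1/4$, then*

$$L_k(R)\le\Big(1+\frac\eta2+13\eta^2\Big)\,C(R).$$

*(c) In neither (a) nor (b) can the leading factor be replaced by a number below*

$$\frac{\eta}{\log(1+\eta)}=1+\frac\eta2-O(\eta^2).$$

*This holds even for FNR on three points with $\mathsf M(R)=\mathsf M(Q^{(k)})$.*

Both terms of $L_k(R)$ are nonnegative, so each bound controls the cost and the remaining discrimination together. Part (b) has no additive error, so it stays informative however small the required repair is.

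### Compound Metrics

Let $\mathsf M_1,\dots,\mathsf M_K$ be ratio metrics with data $(b_i,g_i,\rho_i)$ and gaps of either sign. Define

$$\mathcal F=\{R: R[b_i]>0\text{ and }\mathsf M_i(R)=0\text{ for all }i\}.$$

Signed gaps can cancel in a linear combination, so we descend on $F=\frac12\sum_iw_i\mathsf M_i^2$ with weights $w_i>0$. This function need not be convex. Its influence function is $\Psi_Q=\sum_iw_i\mathsf M_i(Q)\psi_{i,Q}$.

**Theorem 3.** *Suppose that $\mathcal F$ is nonempty and $P\notin\mathcal F$. Starting from $P$, run either*

*(a) the flow $\partial_tQ_t=-\Psi_{Q_t}Q_t$, with $\Gamma=1$; or*

*(b) the update (4) with $\Psi$ in place of $\psi$ and $\epsilon_j=\eta\big/\sum_i(w_i/Q^{(j)}[b_i])$, where $0<\eta<2/3$, with $\Gamma=1+\eta/(2-3\eta)$.*

*Then the distributions converge to some $Q_\infty\in\mathcal F$. There is a convex combination $b_*$ of $b_1,\dots,b_K$ such that*

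$$\frac{D(Q_\infty\|P)}{Q_\infty[b_*]}\le\Gamma\,\frac{D(R\|P)}{R[b_*]}\qquad\text{for all }R\in\mathcal F.\tag{5}$$

*In case (a), equality holds only for $R=Q_\infty$.*

A consequence of (5) that does not involve $b_*$ is

$$D(Q_\infty\|P)\le\Gamma\,\frac{D(R\|P)}{\min_iR[b_i]}.$$

If all the metrics share one $b$, as FNR does across several thresholds, then $b_*=b$. The limit of the flow then does not depend on the weights. With different denominators it can.

**Proposition 2.** *Let $K=2$, and suppose that:*

- *$b_1,b_1g_1,b_2,b_2g_2$ are linearly independent;*
- *$\mathcal F$ contains a positive distribution;*
- *$\mathsf M_1(P)=0\ne\mathsf M_2(P)$ and $P[\psi_{1,P}\psi_{2,P}]\ne0$.*

*Then the flow in Theorem 3 has infinitely many different limits as the weights vary. Hence $b_*$ cannot be chosen independently of the weights.*

These conditions arise for equalized odds. Take $h$ binary, and take $0<y<1$ nonconstant on each of the two decision regions. The four functions are then independent, and the product of the FNR and FPR influence functions is negative everywhere. The map $Q\mapsto(\mathrm{FNR},\mathrm{FPR})$ has rank two at $P$. So $\mathcal F$ contains a positive distribution whenever the FNR gap is zero and the FPR gap is small.

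## 4. Use Cases

### 4.1 Removing Discrimination

The preprocessor of WUC transports $P$ to the output of the descent procedure. We can now guarantee that output. Run (4) with a constant step $\epsilon$, stopping when $\mathsf M=0$. If a step would make $\mathsf M$ negative, shorten it so that it ends at $\mathsf M=0$.

**Corollary 1.** *Let $\eta\le1/4$ and $0<\epsilon\le\eta P[b]/(2+4C^*)$. Every iterate with $k\ge1$ satisfies*

$$C(Q^{(k)})\le\Big(1+\frac\eta2+13\eta^2\Big)C^*,\qquad \mathsf M(Q^{(k)})-\min_{\mathcal P_b}|\mathsf M|\le\frac{2C^*}{\epsilon k}.$$

*If some $R$ has $\mathsf M(R)<0$, the procedure stops at an exact counterfactual distribution within $1+2C(R)/(\epsilon|\mathsf M(R)|)$ steps.*

*With the steps $\epsilon_j=\eta Q^{(j)}[b]$, which require no knowledge of $C^*$, the same conclusions hold with $\eta$ in place of $\epsilon$.*

### 4.2 Understanding Discrimination

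WUC propose two scores for an input: its final weight $Q(x)/P(x)$, and its influence at $P$. Formula (2) shows when they point in opposite directions.

An input with $b(x)>0$ initially gains weight if and only if $g(x)<r(P)$. Its weight at time $t$ exceeds one if and only if $g(x)<s_t/t$. The proof of Theorem 1 shows that $s_t/t$ is the average of the nonincreasing rate $r$ along the path. Inputs with $s_t/t<g(x)<r(P)$ are therefore promoted by the local score but end with reduced weight.

## 5. Discussion and Related Work

Equation (1) is a Fisher–Rao gradient flow, up to a change of time. Alvarez et al. (2004) prove convergence of such flows under quasi-convexity. They also show that, for linear objectives, the flow follows the entropy-regularized solutions. Müller et al. (2024) restate this as their Proposition 2.2 and derive exponential rates for linear programs. Thus the case $b\equiv1$ of Theorem 1 is known. The new content of that theorem is exact optimality for nonconstant $b$, which FDR, FNR and FPR require.

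Clearing the denominator is the basic device of fractional programming (Charnes and Cooper, 1962; Dinkelbach, 1967). Dividing a divergence by a linear functional appears in capacity per unit cost (Verdú, 1990) and in the scaled Bregman theorem (Nock et al., 2016).

For convex objectives with an affine solution set, mirror descent converges to a Bregman projection (Gunasekar et al., 2018; Paik et al., 2026). Example 1 shows that this description fails for descent on ratio metrics, even though the counterfactual distributions are defined by a linear equation. Paik et al. also compare exponentiated-gradient iterates with regularized solutions for general smooth convex objectives, with factors that grow with the dimension.

Updates of the form (4) are studied by Cesa-Bianchi et al. (2007), Arora et al. (2012), and Chok and Vasil (2023), who bound regret or objective error. We know of no earlier multiplicative bound on the divergence of the iterates like Theorem 2(b), even for $b\equiv1$. The convergence step in Theorem 3 uses the standard Bregman monotonicity argument (Bauschke et al., 2003).

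One can also compute relative entropy projections directly (Csiszár, 1975), as Celis et al. (2020) and Lafargue et al. (2025) do for fairness constraints. Example 1 shows that such a projection can differ greatly from the output of descent.

### Limitations

*Sampling:* Our results concern exact reweighting. They apply when $P$ is an empirical distribution and $y$ is a fitted model, but they do not bound estimation error or the noise from resampling.

*Distribution alignment:* The local result of WUC holds for any differentiable metric, while ours uses the ratio structure. Their distribution alignment metric with $\lambda=0$ has the same descent path as statistical parity until the gap closes. The case $\lambda>0$ is not covered. There the majority distribution is the only counterfactual distribution, so no selection question arises.

### Extensions

*The second-order term:* We do not know whether the additive term in Theorem 2(a) can be removed without increasing the factor. For $\eta\le1/4$, parts (b) and (c) determine the best purely multiplicative factor to within $O(\eta^2)$.

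## Appendix A. Properties of the Cost

Write $\bar R=bR/R[b]$, $a_+=\max(a,0)$, $a_-=\max(-a,0)$, and

$$\kappa(a)=a-1+e^{-a}\ge0.$$

We use two standard inequalities for $R\ll Q$. Pinsker's inequality gives $|R[g]-Q[g]|\le\sqrt{D(R\|Q)/2}$ for $0\le g\le1$. The Gibbs variational inequality gives, for every function $v$,

$$R[v]\le D(R\|Q)+\log Q[e^v]\le D(R\|Q)+Q[e^v-1].\tag{6}$$

Also, $z-\log(1+z)=\int_0^z\frac{a}{1+a}\,da$, so

$$0\le z-\log(1+z)\le\frac{z^2}{2(1-\eta)}\qquad\text{for }|z|\le\eta<1.\tag{7}$$

**Lemma 1.** *Let $Q$ be positive, $\ell=\log(Q/P)$, and $R\in\mathcal P_b$. Then:*

*(i) $D(\bar R\|\bar Q)\le D(R\|Q)/R[b]$;*

*(ii) $P[b]/R[b]\le2+2C(R)$;*

*(iii) $\bar Q[\kappa(\ell)]\le C(Q)$ and $\bar Q[|\ell|]\le C(Q)+\sqrt{2C(Q)}$;*

*(iv) $R[(\ell-2)_+]\le D(R\|P)+D(R\|Q)$.*

*Proof.* (i) Under both $R$ and $Q$, append to $X$ a coin that shows heads with probability $b(X)$. The divergence is unchanged. By the chain rule it is a sum of nonnegative terms, one of which is $R[b]D(\bar R\|\bar Q)$.

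(ii) Apply (6) with reference distribution $P$ and $v=-b$. Since $1-e^{-b}\ge b/2$, this gives $D(R\|P)\ge P[b]/2-R[b]$.

(iii) The first bound follows from $Q[\kappa(\ell)]=D(Q\|P)$ and $b\le1$. The second follows by Jensen's inequality from

$$|a|\le\kappa(a)+\sqrt{2\kappa(a)}.$$

For $a\le0$, this holds because $\kappa(a)\ge a^2/2$. For $a>0$, put $p=1-e^{-a}=a-\kappa(a)$ and note that $\kappa(a)=-\log(1-p)-p\ge p^2/2$.

(iv) On the support of $R$, let $v=\log(R/P)$. We have $\kappa(v)\ge v-1$. Since $e^a\ge2a$ for all $a$, we also have $\kappa(v-\ell)\ge\ell-v-1$. Thus $(\ell-2)_+\le\kappa(v)+\kappa(v-\ell)$. Finally,

$$R[\kappa(v)]=D(R\|P)-1+P(\operatorname{supp}R)\le D(R\|P),$$

and in the same way $R[\kappa(v-\ell)]\le D(R\|Q)$. □

## Appendix B. Omitted Proofs

### B.1 Proof of Theorem 1

In terms of $\ell_t=\log(Q_t/P)$, equation (1) reads

$$\partial_t\ell_t=b\,\big(r(Pe^{\ell_t})-g\big).$$

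The right side is smooth and bounded on $\mathbb R^{\mathcal X}$, so there is a unique global solution. Mass is conserved because $Q_t[b(r(Q_t)-g)]=0$. The rate is nonincreasing because $\partial_tr(Q_t)=-Q_t[b]\,Q_t[\psi_{Q_t}^2]$.

Integrating gives (2) with $s_t=\int_0^tr(Q_\tau)\,d\tau$. The normalizing value is unique because $P[\exp(b(s-tg))]$ is strictly increasing in $s$.

For $R\in\mathcal P_b$,

$$D(R\|P)-D(R\|Q_t)=R[\ell_t]=R[b]\,\big(s_t-t\,r(R)\big).$$

Taking $R=Q_t$ gives $s_t=C(Q_t)+t\,r(Q_t)$. Substituting this and dividing by $R[b]$ gives (3). Both minimality statements follow, since $D(R\|Q_t)>0$ for $R\ne Q_t$.

By (3), $r(Q_t)\le r(R)+C(R)/t$ for every $R$, so $r(Q_t)\to g_{\min}$. If $\rho>g_{\min}$, then $r(Q_T)=\rho$ at some finite $T$. By (3), $Q_T$ is the unique counterfactual distribution of least cost.

If $\rho\le g_{\min}$, every counterfactual $R$ has $r(R)=g_{\min}\le r(Q_t)$. Hence $C(Q_t)\le C^*$, and Lemma 1(ii) keeps $Q_t[b]$ bounded away from zero. Every limit point of the path is therefore counterfactual and has cost $C^*$.

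The function $R\mapsto D(R\|P)-C^*R[b]$ is strictly convex and nonnegative on the convex set of counterfactual distributions. It vanishes at no more than one of them. So the minimizer is unique and the path converges to it. □

### B.2 Proof of Proposition 1

Take a positive $Q\ne P$ and let $\ell=\log(Q/P)$. Set

$$t=2\max_x\frac{|\ell(x)|}{b(x)},\qquad g=\frac12-\frac{\ell}{tb}.$$

Then $0\le g\le1$ and $\ell=b(t/2-tg)$, so $Q=Q_t$ for this $g$.

Since $\ell$ takes both signs, $g$ is not constant. Hence the differential $dr$ on the simplex is nonzero at $Q$. By the Lagrange multiplier rule, $d\widetilde C$ is a multiple of $dr$ there. Differentiating (3) at $R=Q$ gives $dC=-t\,dr$. Thus $d\widetilde C$ vanishes in every direction in which $dC$ does.

This proves the claim on each level set $\{C=c\}$ with $c>0$. The level set $\{C=0\}$ is the single point $P$. □

### B.3 Proof of Theorem 2

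Let $m_j=r(Q^{(j)})$ and $z_j=\eta_jb(m_j-g)$, so that $Q^{(j+1)}=Q^{(j)}(1+z_j)$. Since $|z_j|\le\eta<1$ and $Q^{(j)}[z_j]=0$, each iterate is a positive distribution. Moreover,

$$m_{j+1}-m_j=-\eta_j\frac{Q^{(j)}[b^2(g-m_j)^2]}{Q^{(j+1)}[b]}\le0.$$

Fix $k$ and $R$, and abbreviate

$$Q=Q^{(k)},\qquad t=t_k,\qquad c=C(Q),\qquad E=\frac{D(R\|Q)}{R[b]}.$$

With all sums over $j<k$, define

$$\mu=\frac1t\sum\eta_jm_j,\qquad u=\sum z_j=tb(\mu-g),\qquad \ell=\log\frac QP=\sum\log(1+z_j).$$

Define $f\ge0$ by $u-\ell=bf$, with $f=0$ where $b=0$. Dividing $D(R\|P)-D(R\|Q)=R[\ell]$ by $R[b]$, and then taking the special case $R=Q$, gives

$$C(R)-E=t(\mu-r(R))-\bar R[f],\qquad c=t(\mu-m_k)-\bar Q[f].\tag{8}$$

**Part (a).** Let $\sigma=\log(1+\eta)/\eta$, $q_j=Q^{(j)}/P$, and $q_*=\max_{j\le k}q_j$. Because $m_j$ is nonincreasing, at each point the positive terms $z_j$ come before all the others. By concavity of the logarithm,

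$$\log q_*=\sum\log\big(1+(z_j)_+\big)\ge\sigma\sum(z_j)_+\ge\sigma u.$$

Also $q_*\le1+\sum q_j(z_j)_+$, so $P[q_*]\le1+t$. By (6) with reference distribution $P$ and $v=\log q_*$,

$$\sigma R[u]\le D(R\|P)+\log(1+t).$$

The second identity in (8) gives $L_k(R)\le t(\mu-r(R))=R[u]/R[b]$. This proves (a).

**Part (b).** Subtracting the identities in (8) gives

$$L_k(R)=C(R)-E+\bar R[f]-\bar Q[f].\tag{9}$$

We bound the difference $\bar R[f]-\bar Q[f]$. Put

$$\delta=\frac{\eta}{2-3\eta}\le\frac15,\qquad V=\sum\eta_j(m_j-\mu)^2.$$

*Step 1: a pointwise bound on $f$.* We have

$$\sum z_j^2\le\eta b^2\big(t(\mu-g)^2+V\big)\le\eta b\,(\mu u_++u_-+V).$$

Since $u=\ell+bf$ and $0\le bf\le f$, we have $u_+\le\ell_++f$ and $u_-\le\ell_-$. By (7),

$$f\le\frac{\eta}{2(1-\eta)}\,(\mu\ell_++\ell_-+V+f).$$

Rearranging,

$$0\le f\le\delta\,(\mu\ell_++\ell_-+V).\tag{10}$$

*Step 2: a bound on $V$.* Let $d=m_0-\mu$, so that $0\le d\le1-\mu$. By Pinsker's inequality and Lemma 1(i),

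$$d\le m_0-m_k=\bar P[g]-\bar Q[g]\le\sqrt{c/2}.$$

As in the variance bound of Bhatia and Davis (2000), expanding $\sum\eta_j(m_0-m_j)(m_j-m_k)\ge0$ gives $V\le d\,t(\mu-m_k)$. Using (8), (10) and Lemma 1(iii),

$$V\le d\Big(c+\delta\big(c+\sqrt{2c}+V\big)\Big)\le(1-\mu)c+\delta(2c+V).$$

This first gives $V\le(1+2\delta)c/(1-\delta)\le2c$. Substituting back,

$$V\le(1-\mu+4\delta)\,c.\tag{11}$$

*Step 3: the contribution of large weights.* Let $\xi=\min(\ell_+,2)+\ell_-$. Split $f=f_1+f_2$ with $f_1=\min(f,\delta\xi)$. By (10),

$$0\le f_2\le\delta\big(\mu(\ell-2)_++V\big).$$

Lemma 1(iv) and $b\le1$ give

$$\bar R[f_2]-\bar Q[f_2]\le\delta\mu\,(C(R)+E)+\delta V.\tag{12}$$

*Step 4: the remaining contribution.* Let $v=f_1/(1-\delta)$ and $\lambda=\delta/(1-\delta)\le1/4$, so that $0\le v\le\lambda\xi$. We claim that

$$e^v-1-v\le2.4\,\lambda^2\kappa(\ell).$$

If $\ell\le0$, then $\xi=-\ell$. Comparing power series gives

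$$e^{\lambda\xi}-1-\lambda\xi\le\lambda^2(e^\xi-1-\xi)=\lambda^2\kappa(\ell).$$

If $\ell>0$, then $\lambda\xi\le1/2$, so $e^v-1-v\le0.6\,\lambda^2\xi^2$. The function $\kappa(a)/a^2=\int_0^1(1-s)e^{-sa}\,ds$ is decreasing and exceeds $1/4$ at $a=2$. Hence $\xi^2\le4\kappa(\xi)\le4\kappa(\ell)$, which proves the claim.

Apply (6) to $\bar R$, $\bar Q$ and $v$, and use Lemma 1(i) and (iii). After multiplying by $1-\delta$,

$$\bar R[f_1]-\bar Q[f_1]\le(1-\delta)\big(E+2.4\lambda^2c\big)\le(1-\delta)E+3\delta^2c.\tag{13}$$

*Step 5: conclusion.* Insert (11)–(13) into (9). The coefficient of $E$ is $-\delta(1-\mu)\le0$, so that term can be dropped. With $\chi=\delta+7\delta^2$ and $\Delta=t(m_k-r(R))\ge0$, we obtain

$$(1-\chi+\delta\mu)\,c+\Delta\le(1+\delta\mu)\,C(R).$$

The number $(1-\chi)(1+\delta\mu)$ is at most $1-\chi+\delta\mu$, which is at most $1$. Therefore $(1-\chi)L_k(R)\le C(R)$.

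For $\eta\le1/4$ we have $\delta\le0.8\eta$ and $\delta\le\eta/2+1.2\eta^2$. Hence

$$\chi\le\eta/2+5.68\eta^2\le1.92\eta\le0.48.$$

It follows that

$$\frac1{1-\chi}=1+\chi+\frac{\chi^2}{1-\chi}\le1+\frac\eta2+13\eta^2.$$

**Part (c).** Let $\mathcal X=\{0,1,2\}$, $b=(1,1,\beta)$, $g=(1,0,0)$ and $\eta_j=\eta$, where $0<\beta<1$. This is FNR for $y=b$ and $h=(0,1,1)$. For small $\tau>0$, take

$$P(1)=\tau^2(1+\eta)^{-k},\qquad P(2)=\tau(1+\eta\beta)^{-k}.$$

Below, the constants in $O(\cdot)$ depend only on $\eta$ and $\beta$.

Step $j$ multiplies these two masses by $1+\eta m_j$ and $1+\eta\beta m_j$. Since $m_j\le1$, for $j\le k$ we have

$$Q^{(j)}(1)\le\tau^2(1+\eta)^{j-k},\qquad Q^{(j)}(2)\le\tau(1+\eta\beta)^{j-k}.$$

Now $1-m_j=(Q^{(j)}(1)+\beta Q^{(j)}(2))/Q^{(j)}[b]$ and $Q^{(j)}[b]\ge1-2\tau$. Summing two geometric series gives $\sum_j(1-m_j)=O(\tau)$. Consequently,

$$Q^{(k)}(2)=\tau\prod_{j<k}\frac{1+\eta\beta m_j}{1+\eta\beta}=\tau(1+O(\tau)),\qquad 1-m_k=\beta\tau(1+O(\tau)).$$

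Take $R=(m_k,1-m_k,0)$, so that $R[b]=1$ and $r(R)=m_k$. Entropy on three points lies in $[0,\log3]$, so

$$C(Q^{(k)})\ge Q^{(k)}(2)\,k\log(1+\eta\beta)-\log3,$$

$$C(R)\le(1-m_k)\,k\log(1+\eta)+\log\frac{1}{\tau^2(1-2\tau)}.$$

Since $\log(1+t_k)=o(k)$,

$$\liminf_{k\to\infty}\frac{C(Q^{(k)})}{C(R)+\log(1+t_k)}\ge(1-O(\tau))\,\frac{\log(1+\eta\beta)}{\beta\log(1+\eta)}.$$

Let $\tau\to0$ and then $\beta\to0$. The right side tends to $\eta/\log(1+\eta)$, which proves the claim for both (a) and (b). □

### B.4 Proof of Corollary 1

Let $R^*$ be the counterfactual distribution of cost $C^*$. Every iterate has $\mathsf M\ge0$, and hence $\mathsf M\ge\mathsf M(R^*)$. The factor in Theorem 2(b) is less than $2$.

We show by induction that $\eta_j\le\eta$. If this holds for all earlier steps, Theorem 2(b) gives $C(Q^{(j)})\le2C^*$. This bound also holds for $j=0$. By Lemma 1(ii),

$$\eta_j\le\frac{\epsilon}{Q^{(j)}[b]}\le\frac{\epsilon\,(2+4C^*)}{P[b]}\le\eta.$$

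A shortened step exists when it is needed, because $\mathsf M$ is continuous in the step length.

After $k$ full steps, $t_k\ge\epsilon k$. Theorem 2(b) with $R=R^*$ gives both displayed bounds. After a shortened step, the cost bound still holds and the gap is zero.

If $\mathsf M(R)<0$, Theorem 2(b) gives $\epsilon k|\mathsf M(R)|\le2C(R)$ after $k$ full steps. This bounds the number of steps.

For $\epsilon_j=\eta Q^{(j)}[b]$, the induction is unnecessary and $t_k=\eta k$ after $k$ full steps. □

### B.5 Proof of Theorem 3

Define

$$W_Q=\sum_i\frac{w_i}{Q[b_i]},\qquad a_Q=\sum_i\frac{w_i\mathsf M_i(Q)^2}{Q[b_i]}\,b_i.$$

Writing $r_i(Q)-g_i=\mathsf M_i(Q)+\rho_i-g_i$ gives

$$-\Psi_Q=a_Q+\sum_i\frac{w_i\mathsf M_i(Q)}{Q[b_i]}\,b_i(\rho_i-g_i).\tag{14}$$

Hence $R[-\Psi_Q]=R[a_Q]$ for every $R\in\mathcal F$. We also have $Q[\Psi_Q]=0$ and $|\Psi_Q|\le W_Q$. By Cauchy–Schwarz, $\Psi_Q^2\le W_Qa_Q$.

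In case (a), it follows that

$$-\partial_tD(R\|Q_t)=R[a_{Q_t}].$$

In case (b), $z=-\epsilon_j\Psi_{Q^{(j)}}$ satisfies $|z|\le\eta$ and $z^2\le\eta\epsilon_ja_{Q^{(j)}}$. Since $1-\eta/(2(1-\eta))=1/\Gamma$, inequality (7) gives

$$\Gamma^{-1}\epsilon_jR[a_{Q^{(j)}}]\le D(R\|Q^{(j)})-D(R\|Q^{(j+1)})\le\epsilon_jR[a_{Q^{(j)}}].$$

We now treat both cases together. Let $Q$ be the current distribution. Let $A$ be $\int_0^ta_{Q_\tau}\,d\tau$ in case (a) and $\sum_{j<k}\epsilon_ja_{Q^{(j)}}$ in case (b). Then $A=\sum_ic_ib_i$, where $c_i$ is the corresponding integral or sum of $w_i\mathsf M_i^2/Q[b_i]$. Each $c_i$ is nonnegative and nondecreasing.

For every $R\in\mathcal F$, the divergence $D(R\|Q)$ is nonincreasing, and

$$\Gamma^{-1}R[A]\le D(R\|P)-D(R\|Q)\le R[A].\tag{15}$$

Fix one $R\in\mathcal F$. The bound $D(R\|Q)\le D(R\|P)$ keeps $Q$ bounded away from zero on the support of $R$. So every $Q[b_i]$ stays bounded away from zero. In case (a), $\Psi$ is therefore bounded and the flow exists for all time. In case (b), the steps $\epsilon_j$ are bounded below.

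By (15), each $c_i$ is bounded and so has a finite limit. As $Q[b_i]\le1$, the integral or sum of $F$ along the trajectory is finite. Some subsequence thus converges to a point $Q_\infty\in\mathcal F$. The divergence $D(Q_\infty\|Q)$ tends to zero along that subsequence and is nonincreasing. Hence the whole trajectory converges to $Q_\infty$.

Let $A_\infty$ be the limit of $A$. Passing to the limit in (15) gives

$$D(Q_\infty\|P)\le Q_\infty[A_\infty],\qquad D(R\|P)\ge\Gamma^{-1}R[A_\infty]+D(R\|Q_\infty).$$

Since $F(P)>0$, we have $\sum_ic_i(\infty)>0$. Taking $b_*=A_\infty/\sum_ic_i(\infty)$ proves (5). The term $D(R\|Q_\infty)$ makes the inequality strict for $R\ne Q_\infty$. □

### B.6 Proof of Proposition 2

Fix $w_2=1$ and a positive $R\in\mathcal F$. For every $w_1$, the flow stays in $\{Q:D(R\|Q)\le D(R\|P)\}$, which is a compact set of positive distributions. Let $G_{ij}=Q[\psi_{i,Q}\psi_{j,Q}]$. On this set $G_{11}\ge\alpha>0$ and $|G_{12}|\le B$, with constants independent of $w_1$.

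Integrating (14) gives, for some real numbers $\theta_i(t)$,

$$\log(Q_t/P)=\sum_i\big(c_i(t)\,b_i+\theta_i(t)\,b_i(\rho_i-g_i)\big).$$

By linear independence, $Q_\infty$ determines

$$c_1(\infty)=w_1\int_0^\infty\frac{\mathsf M_1(Q_t)^2}{Q_t[b_1]}\,dt.$$

It suffices to show that this number is always positive and tends to zero as $w_1\to\infty$.

Along the flow,

$$\partial_t\mathsf M_1=-w_1\mathsf M_1G_{11}-\mathsf M_2G_{12}.$$

This derivative is nonzero at $t=0$, so $c_1(\infty)>0$.

Multiply the equation by $\mathsf M_1$ and integrate over $[0,\infty)$. Since $\mathsf M_1$ vanishes at both ends, Cauchy–Schwarz gives

$$w_1\alpha\|\mathsf M_1\|\le B\|\mathsf M_2\|,$$

where the norms are in $L^2(dt)$. By (15), $\|\mathsf M_2\|^2\le c_2(\infty)\le D(R\|P)/R[b_2]$. Since $Q_t[b_1]$ is bounded below uniformly in $w_1$, we conclude that $c_1(\infty)=O(1/w_1)$. □
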